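# The rate of convergence of PX-EM at irregular maxima

Claude

*Autonomous unpublished manuscript*

## Summary

The PX-EM algorithm is known to be at least as fast as its parent EM algorithm when the maximum is interior, the model is smooth and the expanded complete-data information is invertible. We replace these requirements by two weaker ones: near a well-separated set of maximisers, the divergence between imputation distributions is approximately quadratic and the models are approximately conical. This admits constraints, nonsmooth penalties and unidentified auxiliary parameters. With rates measured through the loglikelihood, we show that the rate $r$ of EM is a Hellinger fraction of missing information, and that PX-EM has rate at most $r$ whenever $r\ge 1/2$. For $r<1/2$ the best possible bound is $\frac12\{r/(1-r)\}^{1/2}$, so that expansion can do harm. Under a further invariance condition we find the exact rate of PX-EM, and it never exceeds $r$.

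We also treat singular estimates of a random effects covariance matrix. For linear mixed models satisfying two rank conditions on the design, and for almost every dataset, PX-EM converges geometrically to a stationary point from every starting value. If the maximum likelihood estimate is singular, PX-EM started near it reaches accuracy $\varepsilon$ in $O\{\log(1/\varepsilon)\}$ iterations, whereas EM from any nonsingular start needs at least of order $1/\varepsilon$.

*Some key words:* Boundary estimate; Fraction of missing information; Hellinger distance; Parameter expansion; Penalised likelihood; Random effects model.

## 1. Introduction

Liu, Rubin & Wu (1998) accelerated the EM algorithm (Dempster, Laird & Rubin, 1977) by fitting an enlarged complete-data model in the M step. Their main result, Theorem 2, says that the resulting PX-EM algorithm has a global rate of convergence no worse than that of EM. The proof linearises both algorithms and compares inverse information matrices. It therefore does not apply if the estimate lies on a boundary or at a corner of a penalty, or if the auxiliary parameter is unidentified at the estimate. A variance component estimated as zero is a familiar case.

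The comparison is reviewed by Lewandowski, Liu & Vander Wiel (2010). Henderson & Ouyang (2023) prove a version for a parameter-expanded ECME algorithm in logistic regression, again through Jacobians, and analogues for samplers are due to Liu & Wu (1999) and Hobert & Marchev (2008). For EM itself, the exact local rates of Mallik (2026) and Wang (2026) also rest on linearisation. Upper bounds are given by Kunstner, Kumar & Schmidt (2021) and Caprio & Johansen (2024), and, for nonsmooth proximal methods, by Attouch et al. (2010) and Liao, Ding & Zheng (2024). Upper bounds alone, however, cannot order two algorithms. Numerical studies of PX-EM for mixed models include van Dyk (2000), Foulley & van Dyk (2000) and, for covariance matrices of reduced rank, Meyer (2008). We know of no general comparison theorem for irregular maxima.

We prove such a theorem, which contains that of Liu et al. (1998), and show that its bounds are sharp. We then show that, at a nondegenerate singular covariance estimate, expansion turns sublinear convergence into geometric convergence.

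Several ingredients are borrowed. The proximal form of EM is that of Chrétien & Hero (2000). Approximation of a model by a cone goes back to Chernoff (1954), and was applied to semialgebraic models by Drton (2009). Our projection argument resembles the analysis of alternating projections by Lewis, Luke & Malick (2009). Expansion by a group of transformations is due to Liu & Wu (1999).

Section 2 gives a motivating example. Section 3 develops the comparison and establishes its sharpness. Section 4 deals with singular covariance estimates, and § 5 records some limitations.

## 2. Example: a variance component estimated as zero

For $i=1,\ldots,N$, independently, consider

Model O: $\quad Y_i\mid b_i\sim N(b_i,1),\qquad b_i\sim N(0,\psi);$

Model X: $\quad Y_i\mid b_i\sim N(\alpha b_i,1),\qquad b_i\sim N(0,\psi_*),$

with reduction $\psi=\alpha^2\psi_*$. Suppose that $S=\sum Y_i^2/N$ lies in $(0,1)$. The estimate is then $\psi=0$, and the loglikelihood at $\psi$ falls short of its maximum by $N(1-S)\psi/2+O(\psi^2)$. With $\lambda=\psi/(1+\psi)$, the updates are

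$$
\psi_{\rm EM}=\lambda+\lambda^2S=\psi-(1-S)\psi^2+O(\psi^3),\qquad
\psi_{\rm X}=\frac{S^2\psi}{1+(1+S)\psi}.
$$

From a positive start, the shortfall after $t$ iterations is asymptotic to $N/(2t)$ for EM, and is $O(S^{2t})$ for PX-EM. The classical theorem does not cover this example, because $\alpha$ is unidentified at $\psi_*=0$. Nor can its hypotheses simply be deleted: in § 3·5 an unidentified auxiliary parameter makes PX-EM the slower algorithm.

## 3. Basic theory

### 3·1. *Notation and background*

Let $\Omega$ and $\Omega_X$ be the original and expanded parameter spaces, and let $R:\Omega_X\to\Omega$ be the reduction function. We identify $\theta$ with $(\theta,\alpha_0)$, so that $\Omega\subset\Omega_X$ and $R(\theta)=\theta$. Let $\ell$ be the observed-data loglikelihood. It may include a penalty, which the PX-M step applies to $R(\Theta)$.

We assume that $\ell$ attains its maximum $\hat\ell$ and takes smaller values arbitrarily close to it. A local maximum is studied by restricting both spaces, and both M steps, to a neighbourhood. Put

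$$
f(\Theta)=\hat\ell-\ell\{R(\Theta)\},\qquad z(\Theta)=f(\Theta)^{1/2},
$$

and let $\hat\Omega$ and $\hat\Omega_X$ be the zero sets of $f$ in $\Omega$ and $\Omega_X$.

Let $\pi_\Theta$ be the conditional density of the missing data given $Y_{\rm obs}$, with respect to a fixed measure, and let $K(\theta,\Theta)=\int\pi_\theta\log(\pi_\theta/\pi_\Theta)$. Maximising the expected complete-data loglikelihood is the same as minimising

$$
J_\theta(\Theta)=f(\Theta)+K(\theta,\Theta).
$$

The EM update $M(\theta)$ minimises $J_\theta$ over $\Omega$. The PX-EM update is $M_X(\theta)=R(\Theta^+)$, where $\Theta^+$ minimises $J_\theta$ over $\Omega_X$. Minimisers are assumed to exist, and ties may be broken arbitrarily. Define the rates

$$
r=\limsup\frac{z\{M(\theta)\}}{z(\theta)},\qquad
r_X=\limsup\frac{z\{M_X(\theta)\}}{z(\theta)}. \tag{1}
$$

Throughout § 3, an upper limit is taken over $\theta\in\Omega$ with $0<f(\theta)\to0$. We show in § 3·4 that (1) gives the usual global rates in regular problems.

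Regard $a(\Theta)=(2\pi_\Theta)^{1/2}$ as an element of $L^2$, and let $d(\Theta,\tilde\Theta)=\|a(\Theta)-a(\tilde\Theta)\|$, a multiple of the Hellinger distance. Since $K\ge d^2/2$ and $J_\theta(\Theta^+)\le f(\theta)$,

$$
z(\Theta^+)\le z(\theta),\qquad d(\theta,\Theta^+)\le 2^{1/2}z(\theta). \tag{2}
$$

Let $h(\Theta)$ and $h_X(\Theta)$ be the $d$-distances from $\Theta$ to $\hat\Omega$ and to $\hat\Omega_X$. The Hellinger fractions of missing information are

$$
\gamma=\limsup\frac{h(\theta)^2}{h(\theta)^2+f(\theta)},\qquad
\gamma_X=\limsup\frac{h_X(\theta)^2}{h_X(\theta)^2+f(\theta)}. \tag{3}
$$

As $h_X\le h$, we have $\gamma_X\le\gamma$.

### 3·2. *Three conditions*

Write $\Theta\to\hat\Omega$ if $f(\Theta)\to0$ and $h(\Theta)\to0$.

*Condition* 1. If $\theta\in\Omega$ and $f(\theta)\to0$, then $h(\theta)\to0$. Moreover, for $\theta\in\Omega$ and $\Theta\in\Omega_X$,

$$
K(\theta,\Theta)=d(\theta,\Theta)^2+o\{d(\theta,\Theta)^2+f(\theta)+f(\Theta)\} \tag{4}
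$$

as the quantity in braces tends to zero.

Put $x(\Theta)=\{a(\Theta),z(\Theta)\}\in L^2\times\mathbb R$. We call $A\subset\Omega_X$ *conical about* $B\subset\hat\Omega_X$ if the following holds for every $\lambda>0$. Whenever $\Theta_n\in A$, $\omega_n\in B$, $\Theta_n\to\hat\Omega$ and $\|x(\Theta_n)-x(\omega_n)\|\to0$, there are $\tilde\Theta_n\in A$ with

$$
x(\tilde\Theta_n)-x(\omega_n)=\lambda\{x(\Theta_n)-x(\omega_n)\}+o\{\|x(\Theta_n)-x(\omega_n)\|\}.
$$

We call $\tilde\Theta_n$ a dilation of $\Theta_n$ about $\omega_n$.

*Condition* 2. Both $\Omega$ and $\Omega_X$ are conical about $\hat\Omega$.

The last condition is needed for only part of the result. It says that reduction does not appreciably change the distance to the expanded set of maximisers.

*Condition* 3. The space $\Omega_X$ is conical about $\hat\Omega_X$, and $h_X(\Theta)=h_X\{R(\Theta)\}+o\{z(\Theta)\}$ as $\Theta\to\hat\Omega$.

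None of the conditions requires $\ell$, $M$ or $M_X$ to be differentiable, or any set or function to be convex.

### 3·3. *Comparison of the rates*

Assume Conditions 1 and 2. Take $\theta_n\in\Omega$ with $0<\varepsilon_n=z(\theta_n)\to0$, and let $\Theta_n$ be the result of the PX-M step from $\theta_n$. We pass to subsequences without comment. By (2), we may suppose that

$$
z(\Theta_n)/\varepsilon_n\to w,\qquad d(\theta_n,\Theta_n)/\varepsilon_n\to\delta .
$$

The rate $r_X$ is the largest $w$ that can arise.

*Three inequalities.* Suppose that $\Omega_X$ is conical about $B$, and take any $\omega_n\in B$ with $d(\theta_n,\omega_n)=O(\varepsilon_n)$. Put

$$
u_n=\{a(\theta_n)-a(\omega_n)\}/\varepsilon_n,\qquad v_n=\{a(\Theta_n)-a(\omega_n)\}/\varepsilon_n,
$$

and let $\|u_n\|\to k$, $\|v_n\|\to k_+$ and $\langle u_n-v_n,v_n\rangle\to c$. By (4), the minimum of $J_{\theta_n}/\varepsilon_n^2$ tends to $w^2+\delta^2$.

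At a dilation of $\theta_n$ by $\lambda$ about $\omega_n$, the same criterion tends to $\lambda^2+(1-\lambda)^2k^2$. Taking the infimum over $\lambda>0$ gives

$$
w^2+\delta^2\le k^2/(1+k^2). \tag{5}
$$

At a dilation of $\Theta_n$, the criterion tends to

$$
\lambda^2w^2+\delta^2+2(1-\lambda)c+(1-\lambda)^2k_+^2 .
$$

This must be smallest at $\lambda=1$, so $c=w^2$. Hence $w^2=\lim\langle u_n-v_n,v_n\rangle$ and $w^2+\delta^2=\lim\langle u_n-v_n,u_n\rangle$. The Cauchy–Schwarz inequality gives

$$
w^2\le k_+\delta,\qquad w^2+\delta^2\le k\delta . \tag{6}
$$

*The exact rate under Condition* 3. We show that

$$
\limsup z\{M_X^t(\theta)\}/z(\theta)=\gamma_X^t\qquad(t=1,2,\ldots). \tag{7}
$$

First suppose that $\gamma_X<1$. Put $\kappa=\limsup h_X(\theta)/z(\theta)$, so that $\gamma_X=\kappa^2/(1+\kappa^2)$. Let $h_X(\Theta_n)/\varepsilon_n\to j$. Condition 3 gives $j\le\kappa w$.

Choose $\omega_n\in\hat\Omega_X$ nearest to $\theta_n$, to within $o(\varepsilon_n)$. Then $k\le\kappa$, and (5) gives $w^2+\delta^2\le\gamma_X$. Choose $\omega_n$ nearest to $\Theta_n$ instead. Then $k_+=j$, and (6) gives $w\le\kappa\delta$. Consequently

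$$
(1+\kappa^2)w^2\le\kappa^2(\delta^2+w^2)\le\kappa^2\gamma_X,
$$

that is $w\le\gamma_X$. Iteration gives the upper bound in (7).

For the lower bound we may assume $\kappa>0$. Choose $\theta_n$ with $h_X(\theta_n)/z(\theta_n)\to\kappa$. The triangle and Cauchy–Schwarz inequalities give

$$
\kappa\le\delta+j\le\delta+\kappa w\le(1+\kappa^2)^{1/2}(\delta^2+w^2)^{1/2}\le\kappa .
$$

Equality holds throughout, which forces $w=\gamma_X$ and $j=\kappa w$. By Condition 3, the sequence $M_X(\theta_n)$ again has $h_X/z\to\kappa$. Induction on $t$ proves (7).

Now suppose that $\gamma_X=1$, and that the left side of (7) is less than one for some $t$. By (2), there are $C$ and $\rho<1$ such that $z\{M_X^i(\theta)\}\le C\rho^iz(\theta)$ for all $i$, whenever $f(\theta)$ is small. For such $\theta$, (2) and Condition 3 give

$$
h_X(\theta)\le d(\theta,\Theta^+)+h_X(\Theta^+)\le3z(\theta)+h_X\{M_X(\theta)\}.
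$$

Along the orbit, $h_X\le h\to0$. Summing gives $h_X(\theta)\le3Cz(\theta)/(1-\rho)$, which contradicts $\gamma_X=1$. Thus (7) holds in this case too.

*The rate of* EM. The EM algorithm is the special case $\Omega_X=\Omega$, in which Condition 3 follows from Condition 2. Hence $r=\gamma$ under Conditions 1 and 2 alone.

*Arbitrary expansions.* We now drop Condition 3. If $r=1$, then $r_X\le r$ by (2). Otherwise choose $\omega_n\in\hat\Omega$ nearest to $\theta_n$, to within $o(\varepsilon_n)$. Since $r=\gamma$, we have $k^2\le r/(1-r)$. If $k=0$, then $w=0$ by (5).

For $k>0$, put $e=w^2+\delta^2$. By (6), $\delta\ge e/k$, and so

$$
w^2\le e-e^2/k^2 .
$$

The right side never exceeds $k^2/4$, so $w\le k/2$. It is increasing for $e\le k^2/2$. If $k\ge1$, then (5) gives $e\le k^2/(1+k^2)\le k^2/2$, and substitution yields $w\le k^2/(1+k^2)$. The function equal to $k/2$ for $k\le1$ and to $k^2/(1+k^2)$ for $k\ge1$ is increasing, so we may replace $k^2$ by $r/(1-r)$. We have proved the following.

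**Theorem 1.** *Suppose that Conditions* 1 *and* 2 *hold.*

(i) *The rate of* EM *is* $r=\gamma$. *Moreover,* $\limsup z\{M^t(\theta)\}/z(\theta)=\gamma^t$ *for every* $t\ge1$.

(ii) *The rate of* PX-EM *satisfies*

$$
r_X\le
\begin{cases}
r & (r\ge 1/2),\\[2pt]
\frac12\{r/(1-r)\}^{1/2} & (r<1/2).
\end{cases} \tag{8}
$$

(iii) *If Condition* 3 *also holds, then so does* (7), *and* $r_X=\gamma_X\le r$ *whatever the value of* $r$.

### 3·4. *Models that satisfy the conditions*

*Regular models.* Use the coordinates $\Theta=(\theta,\alpha)$ of Liu et al. (1998, § 3·3), in which $\theta=R(\Theta)$, on a small neighbourhood of an interior point $(\hat\theta,\alpha_0)$. In their notation, suppose that $I_{\rm com}>0$ and $i_{\rm obs}>0$; if $i_{\rm obs}$ is singular, their inequality is trivial.

Assume the usual smoothness, namely that $\ell$ is twice and $a$ once continuously differentiable, and that $K$ and $d^2$ both have the expansion

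$$
\tfrac12\Delta'(I_{\rm com}-I_{\rm obs})\Delta+o(\|\Delta\|^2), \tag{9}
$$

where $\Delta$ is the difference between their arguments. Since $I_{\rm com}>0$, we have $\|\Delta\|^2=O\{d^2+f(\theta)+f(\Theta)\}$, and Condition 1 follows. Euclidean dilation about the points $(\hat\theta,\alpha)$ gives conicality. Minimising (9) over the $\alpha$ component gives

$$
h_X(\Theta)^2=\tfrac12(\theta-\hat\theta)'(V_{\theta\theta}^{-1}-i_{\rm obs})(\theta-\hat\theta)+o\{f(\theta)\},
$$

where $V_{\theta\theta}$ is the $\theta$ block of $I_{\rm com}^{-1}$. The leading term is free of $\alpha$, so Condition 3 holds.

By (3), $1-\gamma$ and $1-\gamma_X$ are the smallest eigenvalues of $i_{\rm com}^{-1}i_{\rm obs}$ and $V_{\theta\theta}i_{\rm obs}$. These are the global speeds $s$ and $s_X$. Theorem 1(iii) therefore contains their Theorem 2.

*Definable exponential families.* We call a set or function definable if it belongs to a fixed o-minimal structure on the real field. One such structure contains everything built from polynomials, $\exp$, $\log$ and the normal distribution function by finitely many compositions, inequalities, Boolean operations and projections (Speissegger, 1999). We need one property: a bounded definable function on $(0,1)$ has a limit at zero (van den Dries, 1998, Ch. 3). Suppose that

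(a) all $\pi_\Theta$ lie in one minimal exponential family, with natural parameter $\eta(\Theta)$;

(b) the images of $\Omega$ and $\Omega_X$ under $(\eta,z)$ are definable;

(c) for some interior point $\hat\eta$ of the natural parameter space, $\eta(\theta)\to\hat\eta$ whenever $\theta\in\Omega$ and $f(\theta)\to0$.

Let $\Lambda$ be the cumulant function. The squared distance between the members $\eta$ and $\tilde\eta$ is

$$
d^2=4-4\exp\left[\Lambda\{(\eta+\tilde\eta)/2\}-\{\Lambda(\eta)+\Lambda(\tilde\eta)\}/2\right].
$$

By strict convexity, this increases strictly along rays from $\tilde\eta=\hat\eta$. Hence $\Theta\to\hat\Omega$ implies $\eta(\Theta)\to\hat\eta$. Near $\hat\eta$, both $K$ and $d^2$ are asymptotic to $\frac12(\eta-\tilde\eta)'\nabla^2\Lambda(\hat\eta)(\eta-\tilde\eta)$. This proves Condition 1.

Let $\mathcal S$ be the image of $\Omega$, or of $\Omega_X$, under $v=(\eta-\hat\eta,z)$. Take nonzero $v_n\in\mathcal S$ tending to zero, with $v_n/\|v_n\|\to v_0$ along a subsequence. The bounded definable function $\tau\mapsto{\rm dist}(\tau v_0,\mathcal S)/\tau$ tends to zero along $\tau=\|v_n\|$, and hence as $\tau\downarrow0$. It follows that ${\rm dist}(\lambda v_n,\mathcal S)=o(\|v_n\|)$ for every $\lambda>0$. Since $x$ is a differentiable function of $v$ with injective derivative at zero, Condition 2 holds.

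Say that the expansion is *generated by a group* if, for each $\theta$, the densities $\pi_\Theta$ with $R(\Theta)=\theta$ form the orbit of $\pi_\theta$ under one group of transformations of the missing data that preserve null sets. Such a group acts by linear isometries on $L^2$ and preserves $x(\Omega_X)$. By (c), $x(\hat\Omega)$ is a single point, and $x(\hat\Omega_X)$ is its orbit. Thus $h_X(\Theta)=h_X\{R(\Theta)\}$, and conicality about $\hat\Omega$ carries over to $\hat\Omega_X$. This gives the following result.

**Corollary 1.** *Under* (a), (b) *and* (c), $r=\gamma$ *and* (8) *holds. If in addition the expansion is generated by a group, then* $r_X=\gamma_X\le r$.

Liu et al. (1998) expand the multivariate $t$ and probit models by a scale group. They expand the random effects model, with nonsingular covariance and auxiliary matrices, by the general linear group. The imputation distributions are gamma, truncated normal and normal. In all three models, therefore, PX-EM dominates EM under any definable constraints and penalties for which (c) holds. Order restrictions, sparsity constraints, and lasso and bridge penalties are all definable, and no strict complementarity is needed.

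### 3·5. *Sharpness*

In both examples below, $Y_{\rm obs}\sim N(\theta,\frac12)$ is observed to be zero, so that $f=\theta^2$. The missing variables are independent of $Y_{\rm obs}$ and of each other, and $R(\theta,\alpha)=\theta$.

First let the missing variable be $N(\alpha\theta,\frac12)$, with $\alpha\in[0,1]$ and $0<\alpha_0<1$. Then (a), (b) and (c) hold, and

$$
J_\theta(\tilde\theta,\alpha)=\tilde\theta^2+(\alpha\tilde\theta-\alpha_0\theta)^2 .
$$

For fixed $\alpha$ the minimum is $\alpha_0^2\theta^2/(1+\alpha^2)$, attained at $\tilde\theta=\alpha\alpha_0\theta/(1+\alpha^2)$. The PX-M step therefore selects $\alpha=1$. Hence $r=\alpha_0^2/(1+\alpha_0^2)$ and $r_X=\alpha_0/2$, which gives equality in (8).

Next let $\theta\ge0$, and let there be two missing variables, $N(\mu\theta,\frac12)$ and ${\rm Po}(m\theta^2)$. Given $r\in(\frac12,1)$, put $m_0=(2r^2-r)/(1-r^2)$. The parameter $\alpha=(\mu,m)$ takes the value $\alpha_0=(1,m_0)$ and one other, to be chosen. For $\theta,u>0$,

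$$
J_\theta(u\theta,\alpha)/\theta^2=u^2+(\mu u-1)^2+mu^2-m_0-m_0\log(mu^2/m_0),
$$

which is strictly convex in $u$. Put $s=\mu u$ and $v=mu^2/m_0$. The equation for the minimiser and the minimum value are

$$
u^2=s(1-s)+m_0(1-v),\qquad 1-s-m_0\log v. \tag{10}
$$

At $\alpha_0$ the solution is $u=r$, with $(s,v)=(r,r^2)$.

At this point the Jacobian determinant of the two functions of $(s,v)$ in (10) is $-m_0(1-r)^2/r^2\ne0$. Some nearby $(s,v)$ therefore gives a larger $u$ and a smaller minimum value. Take $(s/u,\,m_0v/u^2)$ as the second value of $\alpha$. The PX-M step always selects it, so $r_X=u>r$. The set $x(\Omega_X)$ consists of two arcs with nonzero derivatives at their common endpoint, so Condition 2 holds, as does the first part of Condition 1.

**Theorem 2.** (i) *For every* $r\in(0,\frac12)$ *there is a model satisfying Conditions* 1 *and* 2 *in which* $r_X=\frac12\{r/(1-r)\}^{1/2}>r$.

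(ii) *For every* $r\in(\frac12,1)$ *there is a model satisfying Conditions* 1 *and* 2, *except for* (4), *in which* $r_X>r$.

The trivial expansion gives equality in (8) for $r\ge\frac12$. Thus neither the bound nor the threshold $\frac12$ can be improved, and (4) cannot be omitted.

## 4. More examples: singular covariance estimates

### 4·1. *Models with normal random effects*

At a singular covariance estimate the imputation distribution degenerates, and a separate argument is needed. Let $b_1,\ldots,b_N$ be independent, and consider

Model O: $\quad Y_{\rm obs}\mid b\sim g(y\mid b_1,\ldots,b_N,\phi),\qquad b_i\sim N_q(0,\Psi);$

Model X: $\quad Y_{\rm obs}\mid b\sim g(y\mid \alpha b_1,\ldots,\alpha b_N,\phi),\qquad b_i\sim N_q(0,\Psi_*).$

Here $\theta=(\phi,\Psi)$, where $\phi$ lies in an open Euclidean set and $\Psi\ge0$, and $\alpha$ is any $q\times q$ matrix.

PX-E *step.* Take expectations given $Y_{\rm obs}$ and the current $\theta$.

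PX-M *step.* Put $\Psi_*=N^{-1}\sum E(b_ib_i')$, choose $(\phi^+,\alpha)$ to maximise $E\log g(Y_{\rm obs}\mid\alpha b,\phi^+)$, and put $\Psi^+=\alpha\Psi_*\alpha'$.

Fixing $\alpha=I$ gives EM. Write $\Psi=LL'$ and $b_i=Lc_i$, with $L$ square and $c_i\sim N_q(0,I)$.

*Condition* 4. The M steps are well defined, $g>0$, and $\ell$ is twice continuously differentiable up to the boundary. The function

$$
\tilde Q(\tilde\phi,\tilde L)=E\{\log g(Y_{\rm obs}\mid\tilde Lc,\tilde\phi)\mid Y_{\rm obs},\phi,L\}
$$

has continuous second derivatives, bounded on compact sets of $(\tilde\phi,\tilde L,\phi,L)$.

Let $\ell_\phi$ and the symmetric matrix $G$ be the gradients of $\ell$ in $\phi$ and $\Psi$. With Frobenius norms, put

$$
F(\theta)=(\ell_\phi,\;G\Psi+\Psi G),\qquad W(\theta)=\|\ell_\phi\|^2+\|GL\|^2 .
$$

Call $\theta$ *stationary* if $\ell_\phi=0$ and $G\Psi=0$, or equivalently $W(\theta)=0$. Every local maximum is stationary, as is seen by differentiating $\ell(\phi,\alpha\Psi\alpha')$ at $\alpha=I$. Call a stationary point *nondegenerate* if the Jacobian of $F$ is nonsingular there. At an interior point this means that $i_{\rm obs}$ is nonsingular. The symmetrised product in $F$ is taken from Alizadeh, Haeberly & Overton (1998).

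*Convergence of* PX-EM. We compare the M step with a gradient step and then use an inequality of Polyak's (1963) type, as Caprio & Johansen (2024) do for EM. The point is that expansion permits a gradient step in $L$, the parameter used by Meng & van Dyk (1998).

By Jensen's inequality, the increase in $\ell$ is at least the increase in $E\log g$ plus that in the expected normal log density of $b$. For singular $\Psi$, densities are taken on its column space. The second increase is nonnegative by the choice of $\Psi_*$.

The difference $\tilde Q(\tilde\phi,\tilde L)-\ell(\tilde\phi,\tilde L\tilde L')$ is largest at $(\phi,L)$, so the gradient of $\tilde Q$ there is $(\ell_\phi,2GL)$. The candidate $(\phi+\epsilon\ell_\phi,\,I+2\epsilon G)$ for $(\phi^+,\alpha)$ is thus a gradient step on $\tilde Q$. By Condition 4, on each compact set of $\theta$ there is an $\epsilon>0$ such that

$$
\ell\{M_X(\theta)\}-\ell(\theta)\ge\tfrac12\epsilon W(\theta). \tag{11}
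$$

Let $\hat\theta$ be a nondegenerate stationary point. Near it,

$$
\|\theta-\hat\theta\|^2=O\{\|F(\theta)\|^2\}=O\{W(\theta)\}. \tag{12}
$$

Since $\hat G\hat\Psi=0$, Taylor's theorem gives $\ell(\theta)-\ell(\hat\theta)={\rm tr}(\hat G\Psi)+O(\|\theta-\hat\theta\|^2)$. For some $C$ we have $-C\hat G^2\le\hat G\le C\hat G^2$, and so

$$
|{\rm tr}(\hat G\Psi)|\le C\|\hat GL\|^2\le2C\|GL\|^2+O(\|\theta-\hat\theta\|^2).
$$

Therefore

$$
|\ell(\theta)-\ell(\hat\theta)|=O\{W(\theta)\}. \tag{13}
$$

Suppose that a PX-EM sequence converges to $\hat\theta$, and put $f_t=\ell(\hat\theta)-\ell(\theta^{(t)})\ge0$. By (11) and (13), $f_{t+1}\le\rho^2f_t$ for large $t$, where $\rho<1$ does not depend on the sequence. By (11) and (12), $\|\theta^{(t)}-\hat\theta\|^2=O(f_t)$.

*Comparison with* EM. Suppose further that $\hat\theta$ is a local maximum, with ${\rm rank}\,\hat\Psi=k<q$. Then $\hat G\le0$. If $v\ne0$ were a null vector of both $\hat G$ and $\hat\Psi$, the function $v'(G\Psi+\Psi G)v$ would have zero gradient at $\hat\theta$, contrary to nondegeneracy. Hence $H=-U'\hat GU>0$, where the $q-k$ columns of $U$ are an orthonormal basis of the null space of $\hat\Psi$.

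For $\Psi>0$, Fisher's identity shows that the EM update is $\Psi^+=\Psi+(2/N)\Psi G\Psi$. This is positive definite because $g>0$, and

$$
(\Psi^+)^{-1}-\Psi^{-1}=-(2/N)\,G\{I+(2/N)\Psi G\}^{-1}.
$$

If an EM sequence converges to $\hat\theta$, the right side tends to $-2\hat G/N$, and hence so does $(\Psi^{(t)})^{-1}/t$. Thus $S_t=\{U'(\Psi^{(t)})^{-1}U\}^{-1}$ satisfies $tS_t\to NH^{-1}/2$.

The matrix $(\Psi^{(t)})^{-1/2}US_tU'(\Psi^{(t)})^{-1/2}$ is an orthogonal projection, so $\Psi^{(t)}-US_tU'\ge0$. For large $t$, local maximality gives

$$
\ell(\hat\theta)\ge\ell(\phi^{(t)},\Psi^{(t)}-US_tU')=\ell(\theta^{(t)})+{\rm tr}(HS_t)+o(1/t).
$$

Since $t\,{\rm tr}(HS_t)\to N(q-k)/2$, we obtain the next theorem.

**Theorem 3.** *Assume Condition* 4, *and let* $\hat\theta$ *be a nondegenerate stationary point.*

(i) *There is a* $\rho<1$ *such that every* PX-EM *sequence converging to* $\hat\theta$ *satisfies* $\|\theta^{(t)}-\hat\theta\|=O(\rho^t)$ *and* $\ell(\hat\theta)-\ell(\theta^{(t)})=O(\rho^{2t})$.

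(ii) *If* $\hat\theta$ *is a local maximum with* ${\rm rank}\,\hat\Psi=k<q$, *then every* EM *sequence that has* $\Psi^{(0)}>0$ *and converges to* $\hat\theta$ *satisfies*

$$
\liminf_{t\to\infty}\;t\{\ell(\hat\theta)-\ell(\theta^{(t)})\}\ge N(q-k)/2. \tag{14}
$$

The example of § 2 attains the constant in (14).

### 4·2. *The linear mixed model*

For linear models, nondegeneracy and convergence can themselves be proved. Let

$$
Y_i=X_i\beta+Z_ib_i+e_i,\qquad e_i\sim N_{n_i}(0,\sigma^2I),
$$

with independent errors. Put $n=\sum n_i$ and $\phi=(\beta,\sigma^2)$, where $\beta\in\mathbb R^p$ and $\sigma^2>0$. With $m=q(q+1)/2$, the dimension of $\theta$ is $\nu=p+1+m$. Stack the $Y_i$ and $X_i$ into $Y$ and $X$, and put

$$
Z={\rm diag}(Z_1,\ldots,Z_N),\qquad V(s,A)={\rm diag}(sI+Z_iAZ_i').
$$

The covariance matrix of $Y$ is $V=V(\sigma^2,\Psi)$.

*Condition* 5. The matrix $X$ has rank $p$, and $V(s,A)$ has rank at least $2\nu$ whenever the real number $s$ and the symmetric matrix $A$ are not both zero.

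The second requirement holds if at least $2\nu$ groups have $n_i>q={\rm rank}\,Z_i$. We discard the null set of $Y$ lying in the column space of $X$. The M steps then give $\sigma^2>0$, and Condition 4 holds.

The next three steps concern almost every $Y$. They parallel the genericity argument of Alizadeh, Haeberly & Overton (1997) for semidefinite programs. We use the following facts (Bochnak, Coste & Roy, 1998). A semialgebraic set is a finite union of smooth manifolds. Its dimension cannot increase under a polynomial map, and is at most the dimension of a projection plus the largest dimension of a fibre.

*Step* 1: *the data move the score in every direction.* Extend $\ell$ to the open set where $V>0$. Put $u=V^{-1}(Y-X\beta)=-\partial\ell/\partial Y$, and define the linear map

$$
T_u(\dot\beta,s,A)=X\dot\beta+V(s,A)u .
$$

Then $Y=T_u\theta$ and $\partial^2\ell/\partial Y\partial\theta'=V^{-1}T_u$. Thus the derivative of the score with respect to $Y$ is onto whenever $T_u$ is injective.

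By Condition 5, for each unit vector $\dot\theta$ the solutions $u$ of $T_u\dot\theta=0$ form a set of dimension at most $n-2\nu$. The $u$ for which $T_u$ is not injective therefore have dimension at most $n-\nu-1$. The corresponding $Y=T_u\theta$ have dimension at most $n-1$. Outside this null set, $T_u$ is injective for every $\theta$.

*Step* 2: *all stationary points are nondegenerate.* On the open set where $T_u$ is injective, the map $(\theta,Y)\mapsto(\ell_\phi,\Psi,G)\in\mathbb R^{\nu+m}$ is a submersion.

Consider pairs $(\Psi,G)$ with $\Psi\ge0$ of rank $k$ and $G\Psi=0$. They form a set of dimension $m$, since $G$ has $(q-k)(q-k+1)/2$ free entries, which is the codimension of the matrices of rank $k$. Diagonalise $\Psi$ and $G$ together, with eigenvalues $\lambda_i$ and $g_i$. Call the pair exceptional if $\lambda_i=\lambda_j=g_i+g_j=0$ for some $i\le j$.

For each $\Psi$ this is a proper algebraic condition on $G$, so the exceptional pairs have dimension at most $m-1$. The $(\theta,Y)$ giving an exceptional pair and $\ell_\phi=0$ therefore lie in finitely many manifolds of codimension at least $\nu+1$ in $\mathbb R^{\nu+n}$. Their projection on $Y$ is null.

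At any other stationary point, the $(i,j)$ entry of the differential of $G\Psi+\Psi G$ is

$$
(\lambda_i+\lambda_j)\dot G_{ij}+(g_i+g_j)\dot\Psi_{ij},
$$

and at least one coefficient is nonzero. The derivative of $F$ with respect to $(\theta,Y)$ is therefore onto. The zeros of $F$ with this property form an $n$-dimensional manifold, whose projection on $Y$ is singular exactly where $\partial F/\partial\theta$ is singular. By Sard's theorem, this happens only for a null set of $Y$.

*Step* 3: *distinct stationary points have distinct likelihoods.* By the implicit function theorem, the nondegenerate stationary points lie on countably many smooth solutions $\theta_i(Y)$ of $F=0$, each defined on an open set.

Differentiate $G\Psi+\Psi G=0$ along one such solution at a stationary point. The diagonal entries give $g_j\dot\Psi_{jj}=0$ when $\lambda_j=0$, while $g_j=0$ when $\lambda_j>0$. Hence ${\rm tr}(G\dot\Psi)=0$, and the gradient of $Y\mapsto\ell\{\theta_i(Y);Y\}$ is $-u$.

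The set on which two smooth functions agree but their gradients differ is null. Outside a null set, therefore, two stationary points with equal likelihood have the same $u$. Both satisfy $T_u\theta=Y$, and so they coincide by Step 1.

*Convergence.* Fix $Y$ outside these null sets. Any set on which $\ell\ge\ell_0$ and $\sigma^2\ge\sigma_0^2>0$ is bounded. Indeed, $\log\det V$ is bounded above and $V\ge\sigma_0^2I$, so $V$ is bounded. Condition 5 then bounds $(\sigma^2,\Psi)$, and the quadratic term of $\ell$ bounds $\beta$.

A PX-EM sequence with $\sigma^2$ bounded away from zero thus stays in a compact set, and (11) gives $W(\theta^{(t)})\to0$. Its limit points are stationary and have equal likelihood. By Step 3 there is only one, and Theorem 3(i) applies.

If $n>{\rm rank}(X,Z)$, almost every $Y$ is at a distance $D>0$ from the column space of $(X,Z)$. Up to a constant, we then have

$$
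\ell\le-\tfrac n2\log\sigma^2-D^2/(2\sigma^2).
$$

Hence all upper level sets of $\ell$ are compact. A maximiser $\hat\theta$ exists, it is unique by Step 3, and $f(\theta)\to0$ implies $\theta\to\hat\theta$.

By nondegeneracy, a sufficiently high level set contains no other stationary point, so PX-EM started there converges to $\hat\theta$. By (11) and (13), $r_X<1$. An EM sequence either converges to $\hat\theta$ or has $f$ bounded away from zero, and in the latter case (14) is immediate. Finally, (14) is incompatible with $r<1$. This proves our last result.

**Theorem 4.** *Assume Condition* 5. *For Lebesgue-almost every* $Y$, *every* PX-EM *sequence along which* $\sigma^2$ *is bounded away from zero converges geometrically to a stationary point. If also* $n>{\rm rank}(X,Z)$, *then the following hold for almost every* $Y$.

(i) *The* PX-EM *algorithm converges geometrically to a stationary point from every starting value.*

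(ii) *The maximum likelihood estimate* $\hat\theta$ *exists and is unique,* PX-EM *converges to it from every starting value in some neighbourhood, and* $r_X<1$.

(iii) *If* ${\rm rank}\,\hat\Psi=k<q$, *then* $r=1$, *and every* EM *sequence with* $\Psi^{(0)}>0$ *satisfies* (14).

Case (iii) has positive probability for every such design. If $Y\ne0$ is orthogonal to the columns of $(X,Z)$, the unique maximum has $\beta=0$, $\Psi=0$ and $G=-\sum Z_i'Z_i/(2\sigma^2)<0$. For nearby $Y$ the maximisers are nearby, so $\hat G<0$, and $\hat G\hat\Psi=0$ forces $\hat\Psi=0$.

## 5. Discussion

Theorem 1(iii) gives a geometric counterpart of covariance adjustment. Expansion enlarges the set of correct imputation distributions from $\hat\Omega$ to $\hat\Omega_X$, and only the distance to the larger set counts as missing information. Without Condition 3 the reduction step can undo some of this gain. Theorem 1(ii) shows that, under Conditions 1 and 2, the net effect can be harmful only if EM already more than halves the error at each iteration.

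The results have limitations. The rates are asymptotic and count iterations, whereas a constrained or penalised PX-M step may cost more than the corresponding M step. In Theorem 4 the geometric rate depends on the data, and the limit from an arbitrary start need not be a local maximum; for example, neither algorithm can leave $\Psi=0$. Finally, when the imputation distribution degenerates, Theorem 2(ii) and Theorem 3 show that expansion can either slow convergence or improve its order. We have no general criterion separating these two outcomes.

## References

Alizadeh, F., Haeberly, J.-P. A. & Overton, M. L. (1997). Complementarity and nondegeneracy in semidefinite programming. *Math. Program.* **77**, 111–28.

Alizadeh, F., Haeberly, J.-P. A. & Overton, M. L. (1998). Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.* **8**, 746–68.

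Attouch, H., Bolte, J., Redont, P. & Soubeyran, A. (2010). Proximal alternating minimization and projection methods for nonconvex problems. *Math. Oper. Res.* **35**, 438–57.

Bochnak, J., Coste, M. & Roy, M.-F. (1998). *Real Algebraic Geometry.* Berlin: Springer.

Caprio, R. & Johansen, A. M. (2024). Fast convergence of the Expectation Maximization algorithm under a logarithmic Sobolev inequality. arXiv:2407.17949.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25**, 573–8.

Chrétien, S. & Hero, A. O. (2000). Kullback proximal algorithms for maximum-likelihood estimation. *IEEE Trans. Info. Theory* **46**, 1800–10.

Dempster, A. P., Laird, N. M. & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with Discussion). *J. R. Statist. Soc.* B **39**, 1–38.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* **37**, 979–1012.

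Foulley, J.-L. & van Dyk, D. A. (2000). The PX-EM algorithm for fast stable fitting of Henderson's mixed model. *Genet. Sel. Evol.* **32**, 143–63.

Henderson, N. C. & Ouyang, Z. (2023). Parameter-expanded ECME algorithms for logistic and penalized logistic regression. arXiv:2304.03904.

Hobert, J. P. & Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Ann. Statist.* **36**, 532–54.

Kunstner, F., Kumar, R. & Schmidt, M. (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. arXiv:2011.01170.

Lewandowski, A., Liu, C. & Vander Wiel, S. (2010). Parameter expansion and efficient inference. *Statist. Sci.* **25**, 533–44.

Lewis, A. S., Luke, D. R. & Malick, J. (2009). Local linear convergence for alternating and averaged nonconvex projections. *Found. Comput. Math.* **9**, 485–513.

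Liao, F.-Y., Ding, L. & Zheng, Y. (2024). Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. arXiv:2312.16775.

Liu, C., Rubin, D. B. & Wu, Y. N. (1998). Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika* **85**, 755–70.

Liu, J. S. & Wu, Y. N. (1999). Parameter expansion for data augmentation. *J. Am. Statist. Assoc.* **94**, 1264–74.

Mallik, K. (2026). Quotient EM under misspecification: tight local rates and finite-sample bounds in general integral probability metrics. arXiv:2601.01051.

Meng, X.-L. & van Dyk, D. A. (1998). Fast EM-type implementations for mixed effects models. *J. R. Statist. Soc.* B **60**, 559–78.

Meyer, K. (2008). Parameter expansion for estimation of reduced rank covariance matrices. *Genet. Sel. Evol.* **40**, 3–24.

Polyak, B. T. (1963). Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.* **3**, 864–78.

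Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* **508**, 189–211.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

van Dyk, D. A. (2000). Fitting mixed-effects models using efficient EM-type algorithms. *J. Comp. Graph. Statist.* **9**, 78–98.

Wang, Q. (2026). Expectation-Maximization as a spectrally governed relaxation flow. arXiv:2605.07818.
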